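# A Short Proof of the Rank-Dependent KL Bound for LoRA Fine-Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Low-Rank Adaptation (LoRA) has been proposed as a substitute for an explicit Kullback–Leibler (KL) penalty in reinforcement fine-tuning. The supporting theorem gives three upper bounds on the KL divergence between the updated and reference policies of a single-layer model. We prove all three from a Lipschitz estimate, one induction and textbook concentration. The proof uses no Taylor expansion, so the bounds hold at every learning rate $\eta$, without the original $\mathcal O(\eta^2)$ remainders. We also show that the printed statement needs two corrections. The policy must be normalized, and the second bound is not dominated by a dimension-free multiple of the third.

## 1 Introduction

Policy optimization for language models usually penalizes the KL divergence from a reference policy, which requires extra policy evaluations. The paper *LoRA as an Implicit KL Regularizer in GRPO Fine-Tuning: From Theory to Practice*, cited below as [S], argues that low-rank adapters (Hu et al., 2022) already limit this divergence. Its Theorem 1 bounds the divergence in terms of the log-policy shift, then the adapter displacements, and finally the rank and hyperparameters alone.

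The proof in [S] combines a Taylor expansion, a change-of-measure identity, coordinatewise logit estimates, a discrete Grönwall lemma for the adapter norms, and a second pass to recover the displacements. It also drops a factor $\sqrt{rk}$ in its last estimate of the logit shift, where $r$ is the rank and $k$ the input dimension.

This note makes two contributions. First, we give a shorter argument (Theorem 1). The divergence is at most the norm of the logit shift. On an evaluation sample, that norm is controlled by the Frobenius norm of the weight change, and a single induction bounds the latter. The factor $\sqrt{rk}$ never enters the final bound. Second, we compare the result with the printed statement and give counterexamples to the two readings that cannot be proved (Section 5).

## 2 Related Work

The model, the three bounds and the idea of adding the norms of the two adapters come from [S]. Our induction is an elementary form of its Grönwall step, applied directly to the displacements. Rottman et al. (2026) announce a rank-dependent bound in the same setting. Their paper appears to be a version of [S], and we have seen only its abstract. We know of no other proof of the theorem.

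The growth of LoRA factors is also studied in convergence analyses. Mu & Klabjan (2026) treat the two factors as one stacked matrix, Wang et al. (2026) estimate differences of adapter products in Frobenius norm, and Shou & Lei (2026) control the factors with high probability. Their goal is stationarity rather than policy drift.

Bounding KL by the largest log-ratio is the standard comparison with the Rényi divergence of order infinity (van Erven & Harremoës, 2014). Bounding it through the logits is also standard; see Huang et al. (2026, Appendix B.4.2) for softmax policies. Our estimate on the evaluation sample is a weak form of Vershynin (2018, Theorem 6.3.2), which we derive from Jensen's inequality.

## 3 Problem Setting

Let $W_0\in\mathbb R^{d\times k}$ be frozen, and let $B_i\in\mathbb R^{d\times r}$ and $A_i\in\mathbb R^{r\times k}$ be the adapters at step $i$. The logits are $z_i(x)=(W_0+B_iA_i)x$. On a training pair $(x_i,y_i)$, the binary cross-entropy loss has logit gradient $g_i=\sigma(z_i(x_i))-y_i$, where $\sigma$ is the sigmoid. Stochastic gradient descent (SGD) therefore takes the form

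$$A_{i+1}=A_i-\eta B_i^\top g_ix_i^\top,\qquad B_{i+1}=B_i-\eta\, g_ix_i^\top A_i^\top,\qquad 0\le i<t. \tag{1}$$

Write $\pi_i$ for the policy at step $i$ on an evaluation input $x_e$. The symbol $\|\cdot\|_2$ denotes the Euclidean or operator norm.

Table 1: Notation.

| Symbol | Definition |
|---|---|
| $\Delta A_i,\ \Delta B_i$ | $A_i-A_0,\ \ B_i-B_0$ |
| $\Delta W,\ \Delta z$ | $B_tA_t-B_0A_0,\ \ \Delta W x_e$ |
| $\delta$ | $\log\pi_t-\log\pi_0$ |
| $D$ | $D_{\rm KL}(\pi_t\Vert\pi_0)=\langle\pi_t,\delta\rangle$ |
| $\mu$ | $\sqrt{rk}\,(\Vert B_0\Vert_2\Vert\Delta A_t\Vert_2+\Vert A_0\Vert_2\Vert\Delta B_t\Vert_2)$ |
| $C$ | $\eta\sqrt k\,Gt\,(1+\eta\sqrt k\,G)^t$, with $G$ the gradient bound |
| $M$ | $C\,(2\sqrt r+\sqrt d+\sqrt k)^2$ |

The proof in [S] treats the vector of sigmoids as a probability distribution, although its entries need not sum to one. We cover both that premise and a normalization that needs no premise.

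- **(P) The convention of [S].** Take $\pi_i=\sigma(z_i(x_e))$. Bounds on $D$ are asserted for outcomes in which $\pi_t$ has total mass at most one. Set $\gamma=1$.
- **(N) The normalized policy.** Choose an output $j$ uniformly and then draw its binary label. Thus $\pi_i(j,1)=\sigma(z_i(x_e)_j)/d$ and $\pi_i(j,0)=\sigma(-z_i(x_e)_j)/d$. Set $\gamma=\sqrt d$.

> *How large can $D$ become after $t$ steps of (1)?*

## 4 Theoretical Analysis of the KL Divergence

Two deterministic estimates lead from the policy to the logits, and from the weights to the gradients.

**Proposition 1** (Policy Shift from Logits)**.** *In either convention,*

$$D\le\|\delta\|_\infty\le\|\Delta z\|_2\qquad\text{and}\qquad D\le\|\Delta z\|_2/\gamma .$$

*Proof.* Since $\log\sigma$ is 1-Lipschitz, each entry of $\delta$ belonging to output $j$ is at most $|\Delta z_j|$ in absolute value. As $\pi_t$ has mass at most one, the first claim follows. If $w_j$ is the mass that $\pi_t$ gives to output $j$, then $D\le\sum_jw_j|\Delta z_j|\le\|w\|_2\|\Delta z\|_2$, and $\|w\|_2\le1/\gamma$. □

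**Proposition 2** (Weight Shift from Gradients)**.** *Let $s=\|A_0\|_2+\|B_0\|_2$ and $T=\eta\sum_{i<t}\|g_i\|_2\|x_i\|_2$. Then $\|\Delta W\|_F\le s^2Te^{2T}$.*

*Proof.* Put $u_i=\|\Delta A_i\|_F+\|\Delta B_i\|_F$. Since $\|A_i\|_2+\|B_i\|_2\le s+u_i$, the updates (1) give

$$s+u_{i+1}\le(1+\eta\|g_i\|_2\|x_i\|_2)(s+u_i).$$

Hence $s+u_t\le se^T$. Expanding $\Delta W=B_0\Delta A_t+\Delta B_tA_0+\Delta B_t\Delta A_t$ yields

$$\|\Delta W\|_F\le\|B_0\|_2\|\Delta A_t\|_F+\|A_0\|_2\|\Delta B_t\|_F+\|\Delta B_t\|_2\|\Delta A_t\|_F. \tag{2}$$

The right side is at most $su_t+\tfrac12u_t^2=\tfrac12\big((s+u_t)^2-s^2\big)\le\tfrac12s^2(e^{2T}-1)\le s^2Te^{2T}$. □

We now state the assumptions of [S], making explicit how we read them. Let $K$ bound the sub-Gaussian norms of all the entries involved.

**Assumption 1.** *The entries of $A_0$ and $B_0$ are independent and sub-Gaussian, with mean zero and variance one.*

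**Assumption 2.** *The same holds for the entries of each $x_i$ and of $x_e$. The evaluation sample $x_e$ is independent of the training run.*

**Assumption 3.** *The gradients satisfy $\|g_i\|_\infty\le G$. In convention (P) we read this as a Euclidean bound, as the proof in [S] does; $\|g_i\|_2\le2G$ suffices.*

In both conventions, then, $\|g_i\|_2\le2\gamma G$. Section 5.1 shows that the Euclidean bound is automatic when the premise of (P) holds almost surely. Training inputs may repeat across steps.

We use three facts from Vershynin (2018). Let $x\in\mathbb R^n$ and $X\in\mathbb R^{m\times n}$ have entries as in Assumption 1. There is $c>0$, depending only on $K$, such that:

- **(F1)** $\mathbb E\exp(c\langle v,x\rangle^2)\le2$ for every unit vector $v$ (Lemma 3.4.2).
- **(F2)** $\mathbb P\big(\|x\|_2<\sqrt n/2\big)\le2e^{-cn}$ (Theorem 3.1.1).
- **(F3)** $\mathbb P\big(\|X\|_2>\lambda(\sqrt m+\sqrt n)\big)\le2e^{-c\lambda^2}$ for every $\lambda>0$ (Theorem 4.4.5).

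The book states (F3) as $\mathbb P(\|X\|_2>C_0K(\sqrt m+\sqrt n+\tau))\le2e^{-\tau^2}$, with $C_0$ absolute. For $\lambda\ge2C_0K$, take $\tau=\lambda/(C_0K)$. For smaller $\lambda$, (F3) is trivial once $c$ is small enough.

**Theorem 1** (KL Bounds without Remainder)**.** *Under Assumptions 1–3, in either convention, for all $\eta>0$, $t\ge1$ and $1\le\lambda\le\sqrt k$,*

$$D\le\|\delta\|_\infty\le\|\delta\|_\infty e^{\|\delta\|_\infty}\qquad\text{deterministically}, \tag{3}$$

$$D\le\|\delta\|_\infty\le\mu+\mu^2\le\mu e^{\mu}\qquad\text{with probability at least }1-6e^{-c\min(d,k)}, \tag{4}$$

$$D\le2\lambda^4Me^{M}\qquad\text{with probability at least }1-8e^{-c\lambda^2}. \tag{5}$$

*Proof.* Proposition 1 gives (3).

Suppose $Y$ is a fixed convex combination of squares $\langle v,x\rangle^2$, where each $v$ is a unit vector and each $x$ is an input. Jensen's inequality and (F1) give $\mathbb Ee^{cY}\le2$, so $\mathbb P(Y>\lambda^2)\le2e^{-c\lambda^2}$. One such $Y$ is $\sum_{i<t}\|x_i\|_2^2/(tk)$. Conditionally on the training run, another is $\|\Delta Wx_e\|_2^2/\|\Delta W\|_F^2$, with $v$ ranging over the normalized nonzero rows of $\Delta W$ (the case $\Delta W=0$ is trivial). Using Cauchy–Schwarz for the sum, each of the inequalities

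$$\sum_{i<t}\|x_i\|_2\le\lambda t\sqrt k,\qquad\qquad\|\Delta z\|_2\le\lambda\|\Delta W\|_F \tag{6}$$

fails with probability at most $2e^{-c\lambda^2}$.

For (4), use the second inequality in (6) with $\lambda=\sqrt k$. Apply (F2) to a row of $A_0$ and a column of $B_0$ to get $\|A_0\|_2,\|B_0\|_2\ge\frac12$. The inequality $(a+b)^2\ge4ab$ then gives $\mu^2\ge rk\|\Delta A_t\|_2\|\Delta B_t\|_2$. Both displacements have rank at most $r$, so (2) implies

$$\|\delta\|_\infty\le\sqrt k\,\|\Delta W\|_F\le\mu+\sqrt{rk}\,\|\Delta A_t\|_2\|\Delta B_t\|_2\le\mu+\mu^2 .$$

For (5), use both inequalities in (6), and apply (F3) to $A_0$ and $B_0$ to get $s\le\lambda(2\sqrt r+\sqrt d+\sqrt k)$. Then $T\le2\gamma\lambda C$, and so $2T\le4\sqrt{dk}\,C\le M$. Propositions 1 and 2 give

$$D\le\frac\lambda\gamma\,s^2Te^{2T}\le2\lambda^4Me^M. \qquad\square$$

For failure probability $\varepsilon$, take $\lambda^2=\max\{1,c^{-1}\log(8/\varepsilon)\}$, which is allowed once $k$ reaches this value. The prefactor in (5) then depends only on $K$ and $\varepsilon$. The exponent is exactly the one in [S].

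The argument also covers a softmax policy trained by cross-entropy on one-hot labels. There $\|\delta\|_\infty\le2\|\Delta z\|_2$ and $\|g_i\|_2\le\|g_i\|_1=2\|g_i\|_\infty$. Thus (5) holds with prefactor $4\lambda^4$, and (4) follows, with $c/4$ in place of $c$, by taking $\lambda=\sqrt k/2$ in (6).

## 5 Comparison with the Printed Statement

This section is not needed for the proof of Theorem 1.

### 5.1 Recovering the Original Bounds

In our notation, Theorem 1 of [S] is the chain

$$D\le\|\delta\|_\infty e^{\|\delta\|_\infty}+\mathcal O(\eta^2)\le\mu e^\mu\lesssim Me^M+\mathcal O(\eta^2). \tag{7}$$

As in the matrix norm estimates of [S], $\lesssim$ means with high probability and up to a constant. We take $\mathcal O(\eta^2)$ to refer to $\eta\to0$ with everything else fixed. Bounds (3)–(5) show that each of the three expressions bounds $D$, with no remainder.

**The intermediate comparisons.** The proof of Proposition 2 gives $\mu\le\sqrt{rk}\,su_t\le\sqrt{rk}\,s^2Te^T=\mathcal O(\eta)$. On the events used for (4) and (5), respectively, it follows that

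$$\|\delta\|_\infty e^{\|\delta\|_\infty}\le\mu e^\mu+\mathcal O(\eta^2),\qquad \mu e^\mu\le2\lambda^3\gamma\sqrt{rk}\;Me^M+\mathcal O(\eta^2).$$

So the whole chain holds if $\lesssim$ may hide dimensions. If it may not, the last comparison in (7) is false by Proposition 3(a) below, while the bound on $D$ remains true by (5).

**The remainder.** When both policies are probability vectors,

$$D\le D+D_{\rm KL}(\pi_0\Vert\pi_t)=\langle\pi_t-\pi_0,\delta\rangle\le\|\delta\|_\infty\big(e^{\|\delta\|_\infty}-1\big)=\mathcal O(\eta^2).$$

Any nonnegative bound on $D$ that allows this remainder is therefore immediate, for every $x_e$ and either gradient norm. The independence of $x_e$ and the restriction $\lambda\le\sqrt k$ serve only the stronger, remainder-free form.

**The premise of (P).** If only $\pi_0$ is known to have mass at most one, then $\pi_t$ has mass at most $e^{\|\delta\|_\infty}$. This gives $D\le\|\delta\|_\infty e^{\|\delta\|_\infty}\le\|\Delta z\|_2+\mathcal O(\eta^2)$. Our estimates of $\|\Delta z\|_2$ then yield the other two bounds up to that remainder.

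If the premise holds almost surely, then $d\le2$, so $\|g_i\|_\infty\le G$ already implies $\|g_i\|_2\le2G$. To see this, suppose $d\ge3$ and let $p=\sigma(z)$ have mass at most one. Then $1-p_j>p_{j+1}$ for all $j$, with indices modulo $d$, so $\sum_jz_j=\sum_j\log\frac{p_j}{1-p_j}<0$. But given the training run, $\sum_jz_j$ is a linear form in $x_e$ and has mean zero.

### 5.2 Necessity of the Two Corrections

**Proposition 3** (Counterexamples)**.** *Let $t=1$ and $W_0=0$, and let all entries of $A_0,B_0,x_0,x_e$ be independent uniform signs.*

*(a) Let $d=k\ge r$, let the labels be independent fair bits, and let $G=\sqrt d$, which bounds $g_0$ in both norms. With probability tending to one as $r\to\infty$,*

$$\liminf_{\eta\to0}\frac{\mu e^\mu}{Me^M}\ge\frac r{96}.$$

*(b) Let $r=k=G=1$ and $y_0=\mathbf 1$, and take $\pi_i=\sigma(z_i(x_e))$ with no condition on its mass. With probability at least $\frac12-o(1)$ as $d\to\infty$, we have $\lim_{\eta\to0}D/\eta\ge d^{5/4}$. Yet $\|\delta\|_\infty e^{\|\delta\|_\infty}$ and $Me^M$ are both at most $16\eta d+\mathcal O(\eta^2)$.*

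*Proof.* (a) Given the logits, the events $|g_{0,j}|\ge\frac12$ are independent and each has probability at least $\frac12$. Given $x_0$, the $r$ entries of $A_0x_0/\sqrt k$ are independent, with second moment one and fourth moment at most three. By Chebyshev's inequality, with probability tending to one, $\|g_0\|_2\ge G/3$ and $\|A_0x_0\|_2\ge\sqrt{rk}/2$.

Since $\|A_0\|_2\ge\sqrt k$ and $\|\Delta B_1\|_2=\eta\|g_0\|_2\|A_0x_0\|_2$, this gives $\mu\ge\eta Grk^{3/2}/6$. On the other hand, $Me^M\le16\eta Gk^{3/2}+\mathcal O(\eta^2)$.

(b) Write $a=A_0$, $b=B_0$, $N=\sum_jb_j$ and $\theta=\sigma(1)-\frac12>0$. Then

$$g_0=\theta ax_0b-\tfrac12\mathbf 1,\qquad\Delta z=-\eta x_0x_e\,(bb^\top g_0+g_0)+\mathcal O(\eta^2).$$

Thus $\|\delta\|_\infty\le\eta(d+1)+\mathcal O(\eta^2)$. Together with $M=\eta(1+\eta)(3+\sqrt d)^2$, this gives the two upper bounds. All reference logits are $\pm1$ and $\sigma'$ is even, so $D=\sigma'(1)\sum_j\Delta z_j+\mathcal O(\eta^2)$. Therefore

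$$\lim_{\eta\to0}\frac D\eta=\sigma'(1)\Big(-\theta ax_eN(d+1)+\tfrac12x_0x_e(N^2+d)\Big).$$

By the central limit theorem, with probability tending to $\frac12$ we have both $-ax_eN\ge d^{1/3}$ and $N^2\le d^{7/6}$. On that event the limit exceeds $d^{5/4}$ for large $d$. □

## 6 Conclusion

The three KL bounds of [S] follow from the Lipschitz continuity of $\log\sigma$, one induction on the adapter displacements, and standard concentration. Measuring the weight change in Frobenius norm keeps the argument exact and gives the stated dependence on rank and dimension. The two readings of the printed chain that we do not prove, an unnormalized policy and a dimension-free comparison of the last two bounds, are false.

## References

[S] *LoRA as an Implicit KL Regularizer in GRPO Fine-Tuning: From Theory to Practice.* Manuscript.

E. Hu, Y. Shen, P. Wallis, Z. Allen-Zhu, Y. Li, S. Wang, L. Wang and W. Chen. LoRA: Low-rank adaptation of large language models. *ICLR*, 2022.

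A. Huang, N. Jiang, S. M. Kakade, S. Malladi, A. Krishnamurthy and D. J. Foster. A theory of policy optimization in post-training: Coverage collapse and reference resets. arXiv:2611.14467, 2026.

S. Mu and D. Klabjan. On the convergence rate of LoRA gradient descent. *ICML*, 2026. arXiv:2512.18248.

A. Rottman, F. Tonin, Y. Wu, T. Koike-Akino and V. Cevher. Connecting low-rank adapters and policy stability in GRPO fine-tuning. *ICML Workshop*, 2026. MERL TR2026-092.

C. Shou and Y. Lei. High-probability generalization analysis of LoRA training by SGD. arXiv:2612.06649, 2026.

T. van Erven and P. Harremoës. Rényi divergence and Kullback–Leibler divergence. *IEEE Transactions on Information Theory*, 60(7):3797–3820, 2014.

R. Vershynin. *High-Dimensional Probability*, first edition. Cambridge University Press, 2018.

R. Wang, C. Liu and J. C. S. Lui. On the convergence of stochastic low-rank adaptation. arXiv:2607.21975, 2026.
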